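# The Wolfe Test Changes the Worst-Case Complexity of Stochastic Adaptive BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the adaptive methods of Zhou, Gao, and Goldfarb (2017) need when started far from the solution. The objective is standard self-concordant, with condition number $\kappa$ and initial optimality gap at most $\Delta$. For large $\kappa$ and $\Delta\ge\kappa^4$, adaptive gradient descent needs $\Theta(\sqrt{\Delta\log\kappa})$ steps in the worst case to reduce the gap to 1. No other choice of directions gives the adaptive step a better worst case. With a suitably scaled initial matrix, SA-BFGS, which takes a gradient step whenever a Wolfe test fails, has the same complexity. Without the test the complexity is $\Theta(\sqrt{\kappa\Delta})$, as is that of the damped Newton method. A single function of two variables gives both of these larger lower bounds. The upper bounds allow sufficiently accurate sampled gradients, and the lower bounds use exact ones.

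## Introduction

Zhou, Gao, and Goldfarb (2017) minimize an expectation by drawing a fresh sample at each iteration and taking one step on the empirical objective. The step size is the curvature-adaptive one of Tran-Dinh et al. (2015) and Gao and Goldfarb (2016). For the gradient method SA-GD, Theorem B.1 of their supplement gives the contraction factor $1-1/(\kappa(1+\gamma/\sqrt\ell))$, where $\ell$ is the strong convexity constant and $\gamma$ bounds the gradients. An initial gap $\Delta$ forces $\gamma\ge\sqrt{2\ell\Delta}$, so the resulting iteration bound has order at least $\kappa\sqrt\Delta$. Their quasi-Newton method SA-BFGS includes a Wolfe test, which makes the classical BFGS analysis applicable.

We find how far the iteration bound can be improved, and show that the test affects the answer. Under the conditions of Corollary D.7, which include $\Delta\ge\kappa^4$ and a bound on the initial matrix, the worst-case iteration counts are as follows.

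| Method | Iterations |
|---|---|
| Adaptive steps along arbitrary directions | $\Omega(\sqrt{\Delta\log\kappa})$ |
| SA-GD and SA-BFGS | $\Theta(\sqrt{\Delta\log\kappa})$ |
| Adaptive BFGS without the test, and damped Newton | $\Theta(\sqrt{\kappa\Delta})$ |

In this regime, always following the Newton or BFGS direction costs a factor $\sqrt{\kappa/\log\kappa}$. These statements concern the adaptive step size. A line search may take longer steps.

**Earlier work.** The classical bound for the first phase of the damped Newton method is $O(\Delta)$ (Nesterov, 2004). Dvurechensky and Nesterov (2024) obtain $\sqrt\Delta$, up to a logarithm, by following a central path with Newton steps. Our bound for SA-GD has this form although the method solves no linear systems. Gupta et al. (2021) found a factor $\sqrt{\log\kappa}$ in the Euclidean path length of gradient descent on quadratics. The relevant length here is measured in the Hessian metric, and our lower bound for arbitrary directions uses the argument of Nesterov and Todd (2002).

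Explicit global upper bounds for BFGS on self-concordant functions are given by Yu et al. (2025) for the adaptive step, and by Jin and Mokhtari (2025) for a line search. Ding et al. (2026) prove a lower bound for line-search BFGS in a dimension that grows with the iteration count. The technique of prescribing a BFGS trajectory and then fitting an objective to it appears in (Mascarenhas, 2004), (Dai, 2013), and (Liu et al., 2026).

## A. The Adaptive Step Framework

We minimize $F(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^n$. Step $k$ uses an empirical objective $F_k$. We write
$$g_k=\nabla F_k(x_k),\quad u_k=\|g_k\|^2,\quad s_k=x_{k+1}-x_k,\quad y_k=\nabla F_k(x_{k+1})-g_k,$$
and $\|h\|_x=(h^T\nabla^2F_k(x)h)^{1/2}$ for the local norm.

**Assumptions:**

1. The Hessians of $F$ and of every $F_k$ lie between $\ell I$ and $LI$, where $\ell>0$ and $\kappa=L/\ell\ge2$.
2. Every $F_k$ is standard self-concordant: $|D^3F_k(x)[h,h,h]|\le2\|h\|_x^3$.
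3. $\|\nabla F_k-\nabla F\|\le\sigma$ on the segment $[x_k,x_{k+1}]$.

Assumption 3 is a condition on the sample size. Suppose the iterates stay in a convex set of diameter $d$ on which $\|\nabla f(x,\xi)\|\le\gamma$. The vector Hoeffding inequality on a $\sigma/(4L)$-net shows that the assumption holds for $N$ steps, with probability at least $1-\varrho$, if each step uses
$$O\big(\gamma^2\sigma^{-2}[\,n\log(2+Ld/\sigma)+\log(2N/\varrho)\,]\big)$$
samples.

The *adaptive step* along a descent direction $d_k$ is
$$s_k=\frac{\eta_k}{1+\eta_k}\,\frac{d_k}{\|d_k\|_{x_k}},\qquad \eta_k=\frac{-g_k^Td_k}{\|d_k\|_{x_k}}.$$
Thus a vector $s_k$ is the adaptive step along its own direction exactly when, for some $\eta_k>0$,
$$r_k:=\|s_k\|_{x_k}=\frac{\eta_k}{1+\eta_k},\qquad D_k:=-g_k^Ts_k=\frac{\eta_k^2}{1+\eta_k}.\tag{1}$$

**Theorem A.1** (proof of Lemma 3.2, and Theorem 6.2, (Gao & Goldfarb, 2016)). *An adaptive step satisfies $F_k(x_{k+1})\le F_k(x_k)-D_k/2$ and*
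$$\frac{r_k}{1+\tau r_k}\le\|s_k\|_{x_k+\tau s_k}\le\frac{r_k}{1-\tau r_k}\qquad(0\le\tau\le1).$$
*In particular, $S_k:=y_k^Ts_k\ge r_k^2/(1+r_k)$.*

We compare four methods, all using adaptive steps.

- *SA-GD* takes $d_k=-g_k$. We call this a gradient step.
- *Damped Newton* takes $d_k=-\nabla^2F_k(x_k)^{-1}g_k$.
- *A-BFGS* starts from $B_0\succ0$, takes $d_k=-B_k^{-1}g_k$, and sets
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$
- *SA-BFGS* accepts the A-BFGS step and update if the Wolfe condition $S_k\ge(1-\beta)D_k$ holds, where $0<\beta<1$. Otherwise it takes a gradient step and keeps $B_k$.

Let $\Delta_k=F(x_k)-\min F$. Fix $\Delta\ge\max\{\Delta_0,3\}$ and $0<\epsilon\le1$, and let $N_\epsilon$ be the first index with $\Delta_k\le\epsilon$. The initial matrix enters through
$$\Psi_0=\Psi(B_0),\qquad \Psi(B)=\operatorname{Tr}(B/L)-\log\det(B/L)-n\ge0.$$
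Constants in $O(\cdot)$ are absolute unless stated otherwise.

In proving upper bounds, we rescale $x$ so that $\ell=1$ and $L=\kappa$. We then fix any integer $0\le N<N_\epsilon$ and bound $N$. Assumption 3 is used only for $k\le N$.

**Lemma A.2.** *Let $\sigma\le\sqrt\epsilon/200$. Then $\Delta_k\le u_k\le3\kappa\Delta_k$ for $k\le N$, and*
$$\Delta_{k+1}\le\Delta_k-D_k/4+\sigma^2\qquad(k<N).\tag{2}$$
*For a gradient step the term $\sigma^2$ can be omitted. If at most $A$ of the first $N$ steps are not gradient steps, then*
$$Z:=\sum_{k<N}\frac{D_k}{\Delta_k}\le4\log\frac\Delta\epsilon+\frac{4A\sigma^2}{\epsilon}.\tag{3}$$

*Proof.* The first claim follows from $2\Delta_k\le\|\nabla F(x_k)\|^2\le2\kappa\Delta_k$ and $\sigma\le\sqrt{\Delta_k}/200$.

Theorem A.1 and Assumption 3 give $\Delta_{k+1}-\Delta_k\le-D_k/2+\sigma\|s_k\|$. Since $\|s_k\|^2\le r_k^2\le D_k$, the last term is at most $D_k/4+\sigma^2$. For a gradient step it equals $\sigma D_k/\|g_k\|\le D_k/4$.

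To obtain (3), sum the inequalities $\log(\Delta_{k+1}/\Delta_k)\le(\Delta_{k+1}-\Delta_k)/\Delta_k$. ∎

## B. Complexity of SA-GD

**Theorem B.1.** *Under Assumptions 1–3 with $\sigma\le\sqrt{\ell\epsilon}/200$, SA-GD satisfies*
$$N_\epsilon=O\big(\sqrt{\Delta\log\kappa}+\kappa\log(\Delta/\epsilon)\big).$$

The proof balances two kinds of progress. A step $s_k=-t_kg_k$ lowers the objective by a multiple of $t_ku_k$. When $t_k$ is very small, it also lowers $u_k$ by a multiple of $1/t_k$. The Hessian can change by a large factor within one step, so we begin by controlling $y_k$.

**Lemma B.2.** *Every adaptive step satisfies*
$$\|y_k\|\le\min\{\kappa,\ \sqrt\kappa\,(1+\tfrac12\log\kappa)\},\qquad \|y_k\|^2\le3^{3/2}\kappa\sqrt{S_k}.$$

*Proof.* Let $\phi(\tau)=\|s_k\|_{x_k+\tau s_k}$. Then $\|y_k\|\le\sqrt\kappa\int_0^1\phi$ and $S_k=\int_0^1\phi^2$. By Theorem A.1 and $\|s_k\|\le1$, we have $\phi(\tau)\le\min\{(1-\tau)^{-1},\sqrt\kappa\}$. Integrating gives the first bound. The second follows from Hölder's inequality:
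$$\int_0^1\phi\le\Big(\int_0^1\phi^2\Big)^{1/4}\Big(\int_0^1\phi^{2/3}\Big)^{3/4}\le3^{3/4}S_k^{1/4}.\qquad∎$$

In the next two lemmas, $k<N$ and $\sigma\le\sqrt\epsilon/200$.

**Lemma B.3.** *A gradient step $s_k=-tg_k$ satisfies*
$$u_{k+1}\le u_k-\frac1{12t}+9\kappa^2t.$$

*Proof.* By Lemma B.2 and the AM-GM inequality,
$$\|g_k+y_k\|^2=u_k-\frac{2S_k}t+\|y_k\|^2\le u_k-\frac{S_k}t+\frac{27}4\kappa^2t.$$
If $\eta_k\ge1$, then $r_k\ge1/2$ and $S_k\ge1/6$. If $\eta_k<1$, then $\eta_k^2\ge u_k/\kappa$ gives $t=D_k/u_k\ge1/(2\kappa)$, so $1/(6t)\le\frac23\kappa^2t$. In both cases,
$$\|g_k+y_k\|^2\le u_k-\frac1{6t}+8\kappa^2t.$$
Assumption 3 gives $\|g_{k+1}-g_k-y_k\|\le2\sigma$. Changing the sample therefore adds at most
$$4\sigma\big(\|g_k\|+\kappa\sqrt{8t}\big)+4\sigma^2\le\kappa^2t+4\sigma\|g_k\|+36\sigma^2\le\kappa^2t+5\sigma\|g_k\|.$$
Since $t\|g_k\|\le1$, the last term is at most $1/(40t)$. ∎

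We combine the two kinds of progress in the potential
$$U_k=U(\Delta_k+\kappa^2,\ u_k+\kappa^2),\qquad U(v,w)=\sqrt{v\,(2+\log(w/v))}.$$

**Lemma B.4.** *A gradient step satisfies $U_{k+1}\le U_k-\frac1{14}+5\kappa D_k/\Delta_k$. Every adaptive step satisfies $U_{k+1}\le U_k+O(\sqrt\kappa\log\kappa)$. Moreover,*
$$U_0=O\big(\sqrt{\Delta\log\kappa}+\kappa\sqrt{\log\Delta}\big).$$

*Proof.* Let $(v,w)$ be the argument of $U_k$, and put $z=2+\log(w/v)$. By Lemma A.2,
$$1\le w/v\le\min\{3\kappa,\ 1+2\Delta_k\}.$$
This gives the bound on $U_0$, and also $2\le z\le\kappa^2$.

The function $U^2$ is the perspective of a concave function, so $U$ is concave on $\{0<v\le w\}$. Hence
$$U_{k+1}-U_k\le U_v\,(\Delta_{k+1}-\Delta_k)+U_w\,(u_{k+1}-u_k),$$
where the partial derivatives satisfy
$$0<U_v=\frac{z-1}{2U_k}\le\frac12,\qquad 0<U_w=\frac v{2wU_k}\le\frac1{2\sqrt w}\le\frac1{2\kappa}.$$

Consider a gradient step $s_k=-tg_k$. We have $(z-1)\kappa^2\le\kappa^2(1+\log(w/\kappa^2))\le w$, and therefore
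$$zw/2\le(z-1)w\le2(z-1)u_k+\kappa^2.$$
Using Lemmas A.2 and B.3, together with $U_k\ge\kappa$, we obtain
$$U_{k+1}-U_k\le-\frac{zwt}{32U_k}-\frac v{24wtU_k}+\frac{\kappa t}{16}+\frac{9\kappa t}2\le-\frac2{\sqrt{768}}+5\kappa t.$$
The last step uses AM-GM and $U_k^2=vz$. Since $t=D_k/u_k\le D_k/\Delta_k$, the first claim follows.

For any adaptive step, let $q=\|y_k\|+2\sigma$. Then $q\le2\sqrt w$, so $u_{k+1}-u_k\le4q\sqrt w$. Together with (2), this gives $U_{k+1}-U_k\le\sigma^2/2+2q$. Lemma B.2 completes the proof. ∎

*Proof of Theorem B.1.* Summing Lemma B.4 gives $N/14\le U_0+5\kappa Z$. Apply (3) with $A=0$. ∎

No choice of directions improves the first term of Theorem B.1.

**Theorem B.5.** *Let $\kappa\ge2$ and $\Delta\ge5(1+\log\kappa)$. There is a standard self-concordant $F$ on $\mathbb R$, with $1\le F''\le\kappa$ and $F(0)-\min F=\Delta$, for which the following holds. Every sequence that starts at $0$ and takes steps of local norm at most 1 needs $\Omega(\sqrt{\Delta\log\kappa})$ steps to reach a gap of at most 1.*

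*Proof.* Put $\nu=2\Delta/(1+\log\kappa)\ge10$ and $a=\sqrt{\nu/(\kappa-1)}$. Define $F$ by
$$F''(x)=1+\frac\nu{a^2+x^2},\qquad F'(\sqrt\nu)=0.$$
Then $|F'''|\le2\nu^{-1/2}(F'')^{3/2}$, and the initial gap is $\int_0^{\sqrt\nu}xF''(x)\,dx=\Delta$.

Each step satisfies $|s_k|\le(a+|x_k|)/\sqrt\nu$, so $a+|x_k|\le ae^{k/\sqrt\nu}$. A gap of at most 1 requires $x_k\ge\sqrt\nu-\sqrt2\ge\sqrt\nu/2$. Hence $k\ge\sqrt\nu\,\log(1+\frac12\sqrt{\kappa-1})$. ∎

## C. Complexity of SA-BFGS

We next show that SA-BFGS retains the leading term of SA-GD.

**Theorem C.1.** *Under Assumptions 1–3 with $\sigma\le\sqrt{(1-\beta)\ell\epsilon/\kappa}\,/200$, SA-BFGS satisfies*
$$N_\epsilon=O\Big(\sqrt{\Delta\log\kappa}+\sqrt\kappa\,\log\kappa\,\Big[\Psi_0+\frac{\kappa}{1-\beta}\log\frac\Delta\epsilon\Big]\Big).$$

The reason is that few steps can pass the Wolfe test. We count them with the trace-determinant argument of Byrd and Nocedal (1989), scaled as in (Jin et al., 2024).

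**Lemma C.2.** *For either BFGS method, let $\mathcal A$ be the set of indices $k<N$ at which an update is made. Then*
$$\sum_{k\in\mathcal A}\log\frac{\kappa D_k^2}{S_ku_k}\ge-\Psi_0.$$

*Proof.* For $k\in\mathcal A$, put $h=\|B_ks_k\|^2/(\kappa s_k^TB_ks_k)$. We have $\det B_{k+1}=\det B_k\cdot S_k/(s_k^TB_ks_k)$ and $\|y_k\|^2\le\kappa S_k$. Since $1-h\le-\log h$,
$$\Psi(B_{k+1})-\Psi(B_k)\le1-h-\log\frac{S_k}{s_k^TB_ks_k}\le\log\frac{\kappa(s_k^TB_ks_k)^2}{S_k\|B_ks_k\|^2}=\log\frac{\kappa D_k^2}{S_ku_k}.$$
The equality holds because $B_ks_k$ is parallel to $g_k$. Sum these inequalities and use $\Psi\ge0$. ∎

*Proof of Theorem C.1.* Let $A=|\mathcal A|$. On $\mathcal A$ we have $S_k\ge(1-\beta)D_k$ and $u_k\ge\Delta_k$. Lemma C.2, the inequality $\log x\le x-1$, and (3) give
$$A\le\Psi_0+\frac{\kappa Z}{1-\beta}\le\Psi_0+\frac{4\kappa}{1-\beta}\log\frac\Delta\epsilon+\frac A2.$$
Thus $A\le2\Psi_0+8\kappa(1-\beta)^{-1}\log(\Delta/\epsilon)$. Also, $\kappa Z\le4\kappa\log(\Delta/\epsilon)+A/2$. By Lemma B.4,
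$$(N-A)/14\le U_0+5\kappa Z+O(A\sqrt\kappa\log\kappa),$$
which proves the bound. ∎

## D. Complexity without the Wolfe Test

**Theorem D.1.** *Under Assumptions 1–3 with $\sigma\le\sqrt{\ell\epsilon/\kappa}\,/200$, A-BFGS satisfies*
$$N_\epsilon=O\big(\sqrt{\kappa\Delta}+\kappa\log(\Delta/\epsilon)+\Psi_0\big).$$
*The damped Newton method satisfies the same bound without $\Psi_0$.*

**Theorem D.2.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $\Delta\ge C\kappa^2$. There is a smooth standard self-concordant $F$ on $\mathbb R^2$ with $\frac12I\preceq\nabla^2F\preceq\frac\kappa2I$, and a starting point, such that A-BFGS with $F_k=F$ and $B_0=I$ satisfies*
$$\Delta/2\le\Delta_k\le\Delta\qquad\text{for all }k\le c\sqrt{\kappa\Delta}.$$
*In this range, every step after the first is exactly the damped Newton step.*

*Proof of Theorem D.1.* Let $q_k=\eta_k\sqrt{2\kappa/u_k}$. Theorem A.1 gives $D_k^2/S_k\le2\eta_k^2$, so Lemma C.2 yields $\sum_{k<N}\log q_k\ge-\Psi_0/2$. For the Newton direction $q_k\ge1$, so this holds with $\Psi_0=0$.

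Put $a_k=\sqrt{\Delta_k/(2\kappa)}$. Then $\eta_k\ge q_ka_k$, and hence
$$D_k\ge\frac{q_k^2}{1+q_k}\cdot\frac{a_k^2}{1+a_k}.$$
The concave function $\Phi(v)=\log v+\sqrt{2v/\kappa}$ has $\Phi'(\Delta_k)=(1+a_k)/\Delta_k\le2/\epsilon$. By (2),
$$\Phi(\Delta_{k+1})\le\Phi(\Delta_k)-\frac{q_k^2}{8\kappa(1+q_k)}+\frac{2\sigma^2}\epsilon.$$
Since $q^2/(1+q)\ge\frac12+\frac34(q-1)\ge\frac12+\frac34\log q$, summation gives
$$\frac N{16}-\frac{3\Psi_0}{64}\le\kappa\log\frac\Delta\epsilon+\sqrt{2\kappa\Delta}+\frac N{20000}.\qquad∎$$

The rest of the section proves Theorem D.2. We build a function with large curvature across a tightly wound spiral, so that its Newton directions nearly follow the spiral. We then place an exact BFGS trajectory near the spiral. The following lemma fits the function to that trajectory. From here on, local norms and their duals $\|\cdot\|_x^*$ refer to the auxiliary function $P$.

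**Lemma D.3.** *There is an absolute $\delta_0>0$ with the following property. Let $P$ be smooth and strongly convex on $\mathbb R^2$, with $|D^3P(x)[h,h,h]|\le\delta_0\|h\|_x^3$. Take finitely many points $x_k$ whose ellipsoids $E_k=\{x:\|x-x_k\|_{x_k}\le\frac14\}$ are disjoint. Suppose vectors $g_k$ and symmetric matrices $G_k$ satisfy*
$$\|g_k-\nabla P(x_k)\|_{x_k}^*\le\delta_0,\qquad(1-\delta_0)\nabla^2P(x_k)\preceq G_k\preceq(1+\delta_0)\nabla^2P(x_k).$$
*Then some smooth standard self-concordant $F$ equals $P$ outside the ellipsoids and satisfies*
$$F(x_k)=P(x_k),\quad\nabla F(x_k)=g_k,\quad\nabla^2F(x_k)=G_k,\quad\tfrac34\nabla^2P\preceq\nabla^2F\preceq\tfrac54\nabla^2P.$$

*Proof.* Use affine coordinates in which $x_k=0$ and $\nabla^2P(x_k)=I$. Self-concordance gives $\nabla^2P=I+O(\delta_0)$ on $E_k$ (Nesterov, 2004, Theorem 4.1.6). Add to $P$ the polynomial
$$(g_k-\nabla P(x_k))^Tx+\tfrac12x^T(G_k-I)x,$$
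multiplied by a fixed smooth cutoff that equals 1 near $0$ and is supported inside $E_k$. The first three derivatives of the added term are $O(\delta_0)$. Doing this for each $k$ proves the lemma when $\delta_0$ is small. ∎

### The spiral

Let $\delta$ be a sufficiently small absolute constant, and take parameters
$$0<p\le\delta,\qquad R\ge\delta^{-10}p^{-2},\qquad b=\delta^{-2}p^{-1}.\tag{4}$$
Constants in $O(\cdot)$ below do not depend on $\delta,p,R$. For scalars, $X\approx Y$ means $X=(1+O(\delta))Y$. We identify $\mathbb R^2$ with $\mathbb C$.

Fix smooth functions $m$ and $\chi$ on $[0,\infty)$. The function $m(\rho)$ is constant for $\rho\le\frac14$ and equals $\log\rho$ for $\rho\ge\frac12$. The function $\chi(\rho)\in[0,1]$ vanishes for $\rho\le\frac18$ and equals 1 for $\rho\ge\frac14$. Let
$$V(\varphi)=\frac{\delta^{-14}}{\tau^2+\sin^2(\varphi/2)},\qquad\tau=\frac{\delta^{-5}}R.$$
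Its mean over a period is $\bar V=\delta^{-14}/(\tau\sqrt{1+\tau^2})$. Let $W$ be the even $2\pi$-periodic function with $W''=V-\bar V$ and $W(0)=0$. Define
$$P(x)=\tfrac12\|x\|^2+\chi(\|x\|/R)\,W(\varphi(x)),\qquad\varphi(x)=\arg x+\frac{m(\|x\|/R)}p.$$
Periodicity of $W$ makes $P$ well defined and smooth.

**Lemma D.4.** *We have $(1-O(\delta))I\preceq\nabla^2P\preceq O(b^2)I$ and $|D^3P(x)[h,h,h]|=O(\delta)\|h\|_x^3$. At a point $x=Re^{(i-p)\theta}$ with $0\le\theta\le3\delta/p$,*
$$P(x)=\tfrac12\|x\|^2,\qquad\nabla P(x)=x,\qquad\nabla^2P(x)=I+(1+O(\delta))\,b^2\,\mathbf n\mathbf n^T,$$
*where $\mathbf n=e^{i(\theta+\arctan p)}$ is the unit normal to the spiral.*

*Proof.* The definitions give
$$V\le V(0)=\delta^{-4}R^2,\qquad|V'|\le\delta^7V^{3/2},\qquad\bar V+|W|+|W'|=O(\delta^{-9}R).$$
For $\|x\|\ge R/8$ and $j=1,2,3$, the $j$-th derivatives of $\varphi$ and of $\chi(\|x\|/R)$ are $O(p^{-1}R^{-j})$ and $O(R^{-j})$, respectively. The product rule gives
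$$D^2P[h,h]=\|h\|^2+\chi V\,(\nabla\varphi^Th)^2+O\Big(\frac{\delta^{-9}}{p^2R}\Big)\|h\|^2,$$
$$D^3P[h,h,h]=\chi V'\,(\nabla\varphi^Th)^3+O\Big(\frac{\delta^{-4}}{p^2R}+\frac{\delta^{-9}}{pR^2}\Big)\|h\|^3.$$
Both error coefficients are $O(\delta)$ by (4), and the Hessian bounds follow.

Where $\chi=1$, the main third-order term is at most $\delta^7(V(\nabla\varphi^Th)^2)^{3/2}$ in absolute value. For $R/8\le\|x\|\le R/4$ we have $\|\nabla\varphi\|\le8/R$, so it is $O(\delta)\|h\|^3$. This proves the third-derivative bound.

On the spiral, $\varphi=0$ modulo $2\pi$ and $\nabla\varphi=(p^{-1}+i)x/\|x\|^2$. The remaining formulas follow from $W(0)=W'(0)=0$, $W''(0)\approx\delta^{-4}R^2$, and $\|x\|\approx R$. ∎

Put $\theta=2/R$ and $T=\lfloor\delta R/p\rfloor$. For $0\le j\le T+1$, let $w_j=Re^{(i-p)j\theta}$, with unit normal $\mathbf n_j$ and unit tangent $\mathbf t_j=i\mathbf n_j$. Near $w_j$, we call a vector

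- *step-small* if its local norm is $O(\delta)$, that is, if it equals $O(\delta)\mathbf t_j+O(\delta/b)\mathbf n_j$;
- *gradient-small* if its dual norm is $O(\delta)$, that is, if it equals $O(\delta)\mathbf t_j+O(\delta b)\mathbf n_j$.

We write $g\doteq g'$ when $g-g'$ is gradient-small. Within local distance $O(1)$ of $w_j$, the Hessian varies by a factor $1+O(\delta)$. The choice of base point in this region is therefore immaterial, and for $x,x'$ in it,
$$\nabla P(x')-\nabla P(x)\doteq\nabla^2P(x)(x'-x).\tag{5}$$
The descriptions above also hold in any frame $(e,\nu)$ obtained by rotating $(\mathbf t_j,\mathbf n_j)$ through an angle $O(\delta/b)$. For such a frame, Lemma D.4 gives
$$\|e\|_x\approx\|e\|_x^*\approx\|\nu/b\|_x\approx1,\qquad\nabla^2P(x)\,e\doteq e,\qquad\nabla^2P(x)\,\nu/b\doteq b\nu.\tag{6}$$

### The trajectory

The iterates will traverse a polygon, taking two steps on each side. On side $j$, the BFGS matrix will be a multiple of $g_kg_k^T$ plus a term of size $c_j$ normal to that side. Following the spiral requires $c_j\approx R/p$. A slight zigzag on the first $J$ sides builds up this value.

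For a positive even integer $J$, define
$$\zeta_j=\begin{cases}(-1)^{j+1},&j<J,\\0,&j\ge J,\end{cases}\qquad
\mu_j=\begin{cases}(\zeta_{j+1}-\zeta_j)/\delta,&j<J,\\2,&j\ge J,\end{cases}$$
$$c_j=\begin{cases}c_{j+1}-(\mu_j/p)^2,&j<J,\\R/p,&j\ge J.\end{cases}$$
Then $c_0=R/p-(4J-3)\delta^2b^2$. By (4), we can choose $J<T$ so that $b^2\le c_0<(1+8\delta^2)b^2$. It follows that $b^2\le c_j\le R/p$ and $c_{j+1}\approx c_j$.

The vertices and their prescribed gradients are
$$v_j=w_j+z_j\mathbf n_j,\qquad\hat g_j=w_j+\frac{\zeta_j}{\delta p}\,\mathbf n_j,$$
where $z_j=2/(\delta c_jp)$ for odd $j<J$, and $z_j=0$ otherwise. Since $z_j\le2\delta/b$ and $1/(\delta p)=\delta b$, we have $\hat g_j\doteq\nabla P(v_j)$.

Write $e_j=ie^{i\psi_j}$ for the direction of $v_{j+1}-v_j$ and $\nu_j=e^{i\psi_j}$ for its normal, and let $\gamma_j=\arg\hat g_j$. The unperturbed chord $w_j(e^{(i-p)\theta}-1)$ has length $\approx2$ and direction $ie^{i(j\theta+\omega)}$, where $\omega=\arctan p+O(1/R)$ does not depend on $j$. For $j<J$, exactly one of its endpoints is displaced. Hence $\|v_{j+1}-v_j\|\approx2$, $\|\hat g_j\|\approx R$, and
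$$\psi_j=j\theta+\omega+(1+O(\delta))\frac{\zeta_j}{\delta c_jp},\qquad\gamma_j=j\theta+(1+O(\delta))\frac{\zeta_j}{\delta R}.$$
In particular, (6) applies to $(e_j,\nu_j)$, and
$$\psi_j-\gamma_j\approx p,\qquad\psi_j-\gamma_{j+1}\approx p,\qquad c_jp\,(\psi_{j+1}-\psi_j)\approx\mu_j\approx R\,(\gamma_{j+1}-\gamma_j).\tag{7}$$
For $j\ge J$ the last two relations are equalities. For $j<J$ they hold because $c_jp\theta\le R\theta=2$, whereas $|\mu_j|\ge1/\delta$.

The next lemma gives the curvature pair that turns each corner exactly.

**Lemma D.5.** *For each $0\le j<T$ there are $a_j\approx1$ and $\hat y_j\doteq e_j$ such that $\hat g_{j+1}-\hat y_j$ is a positive multiple of $\hat g_j$, and*
$$c_j\nu_j\nu_j^T+\frac{\hat y_j\hat y_j^T}{a_j\,\hat y_j^Te_j}-c_{j+1}\nu_{j+1}\nu_{j+1}^T\quad\text{is a multiple of }\hat g_{j+1}\hat g_{j+1}^T.\tag{8}$$

*Proof.* Omit the index $j$, and mark the index $j+1$ with a prime. Put
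$$\vartheta=\psi'-\psi,\qquad\alpha=\psi'-\gamma',\qquad\alpha_0=\psi-\gamma,\qquad\alpha_1=\psi-\gamma'=\alpha-\vartheta.$$
Let $q=ie^{i\gamma}$ and $q'=ie^{i\gamma'}$, which are unit vectors orthogonal to $\hat g$ and $\hat g'$. Since $\nu'=\nu\cos\vartheta+e\sin\vartheta$,
$$(c'\nu'\nu'^T-c\nu\nu^T)q'=c'\sin\alpha\ \nu'-c\sin\alpha_1\ \nu=c'\sin\alpha\sin\vartheta\ (e+\lambda\nu),\tag{9}$$
where
$$\lambda=(1-c/c')\cot\vartheta+(c/c')\cot\alpha.$$
If $j\ge J$, then $c'=c$, so $p\lambda\approx1$, while $\mu=2$. If $j<J$, then $c'-c=\mu^2/p^2$ and $|\mu|\ge1/\delta$, so (7) gives $p\lambda\approx\mu$. In both cases,
$$\lambda=O(\delta b),\qquad\cos\alpha_0+\lambda\sin\alpha_0\approx\mu\approx\cos\alpha_1+\lambda\sin\alpha_1.$$
Define
$$Y=\frac{\|\hat g'\|\sin(\gamma'-\gamma)}{\cos\alpha_0+\lambda\sin\alpha_0},\qquad\hat y=Y(e+\lambda\nu),\qquad a=\frac{Y(\cos\alpha_1+\lambda\sin\alpha_1)}{c'\sin\alpha\sin\vartheta}.$$
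By (7), $Y\approx1$ and $a\approx1$. Thus $\hat y\doteq e$.

The choice of $Y$ gives $(\hat g'-\hat y)^Tq=0$, so $\hat g'-\hat y$ is a multiple of $\hat g$. The multiple is $\approx1$, because $\|\hat y\|=O(\delta b)=O(\delta R)$.

The choice of $a$ makes $\hat y\hat y^Tq'/(a\hat y^Te)$ equal to (9). The symmetric $2\times2$ matrix in (8) therefore annihilates $q'$, which proves (8). ∎

For $0\le j<T$, prescribe
$$x_{2j}=v_j,\quad g_{2j}=\hat g_j,\qquad x_{2j+1}=v_{j+1}-a_je_j,\quad g_{2j+1}=\hat g_{j+1}-\hat y_j,$$
and let $x_{2T}=v_T$. For $k\in\{2j,2j+1\}$, the step $s_k$ is $e_j$ times a scalar $\approx1$, and (7) gives
$$g_k/(pR)=-(1+O(\delta))e_j+O(1/p)\nu_j\doteq-e_j.$$
Together with (5) and (6), this shows that for $0\le k<2T$,
$$g_k\doteq\nabla P(x_k),\qquad\|s_k\|_{x_k}\approx1,\qquad D_k\approx pR,\qquad\nabla^2P(x_k)s_k\doteq-\frac{g_k}{pR}.\tag{10}$$

One preliminary step, which we number $-1$, connects this trajectory to a scalar initial matrix.

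**Lemma D.6.** *Define*
$$B_0=c_0\nu_0\nu_0^T+\frac{g_0g_0^T}{(pR)^2},\quad g_{-1}=\Big(I-\frac{B_0}{bR}\Big)^{-1}g_0,\quad s_{-1}=-\frac{g_{-1}}{bR},\quad x_{-1}=x_0-s_{-1}.$$
*Then $\|s_{-1}\|_{x_{-1}}\approx1$, $D_{-1}\approx R/b$, and $g_{-1}\doteq\nabla P(x_{-1})$. For some $c_{-1}\approx1$, the BFGS update of $c_{-1}I$ by the pair $(s_{-1},\,g_0-g_{-1})$ equals $B_0$.*

*Proof.* Write $s=s_{-1}$. Since $\|B_0\|=O(b^2)$ and $b/R\le\delta^9$, we have $\|g_{-1}-g_0\|=O(b)$. Hence $\|bs+\nu_0\|=O(\delta)$, and the first two claims follow. The definitions also give
$$g_0-g_{-1}=B_0s=-(1+O(\delta))\,b\nu_0+O(\delta^2)\frac{g_0}{pR}\doteq-b\nu_0.$$
The third claim now follows from (5) and (6).

The matrix $B_0-B_0ss^TB_0/(s^TB_0s)$ is positive semidefinite with kernel spanned by $s$. It therefore equals $c_{-1}(I-ss^T/\|s\|^2)$ for some $c_{-1}>0$, which is the stated update identity. Taking determinants gives $c_{-1}=\|s\|^2\det B_0/(s^TB_0s)$. Here $\|s\|\approx1/b$, $\det B_0\approx b^2$, and $s^TB_0s\approx1$. ∎

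We can now assemble the example.

*Proof of Theorem D.2.* We first prescribe the Hessians. For $-1\le k<2T$, define $\eta_k>0$ by $\eta_k^2/(1+\eta_k)=D_k$. For $k\ge0$ we have $1+\eta_k\approx pR$, so by (10) the vector
$$h=-g_k/(1+\eta_k)-\nabla^2P(x_k)s_k$$
is gradient-small. In coordinates where $\nabla^2P(x_k)=I$, write $s=s_k$ and set
$$G_k=I+\frac{hs^T+sh^T}{\|s\|^2}-\frac{h^Ts}{\|s\|^4}ss^T=I+O(\delta).$$
Then
$$G_ks_k=-\frac{g_k}{1+\eta_k},\qquad s_k^TG_ks_k=\Big(\frac{\eta_k}{1+\eta_k}\Big)^2.\tag{11}$$
For $k=-1$, multiply $\nabla^2P(x_{-1})$ by the scalar that makes the second identity in (11) hold. This scalar is $\approx1$, by Lemma D.6 and $\eta_{-1}\ge D_{-1}\ge1/\delta$.

Next we check that the ellipsoids $E_k$ are disjoint. We have $\|\nabla P(x_k)\|_{x_k}^*\approx pR$ for all $k\ge-1$, so $|P-P(x_k)|\le pR/3$ on $E_k$. Also, $P(x_k)-P(x_{k+1})=D_k+O(1)$. This difference is $\approx pR$ for $k\ge0$, and positive for $k=-1$. The values of $P$ thus separate every pair except $E_{-1}$ and $E_0$. Those two have radius $\frac14$ and centers at local distance $\approx1$.

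For small $\delta$, Lemma D.3 now provides $F$ with the prescribed gradients and Hessians. By (1) and (11), each $s_k$ is the adaptive step of $F$ along its own direction. For $k\ge0$, it is the damped Newton step.

It remains to verify the BFGS directions. Start A-BFGS at $x_{-1}$ with the matrix $c_{-1}I$. By Lemma D.6, it reaches $x_0$ with the matrix $B_0$. Suppose inductively that it reaches $x_{2j}$ with a matrix of the form
$$B=c_j\nu_j\nu_j^T+t\,\hat g_j\hat g_j^T.\tag{12}$$
BFGS preserves positive definiteness on a strongly convex function, so $t>0$. Since $\hat g_j^Te_j<0$, the vector $Be_j$ is a negative multiple of $\hat g_j$. The search direction is therefore along $e_j$, and the method moves to $x_{2j+1}$.

For a step along $e_j$, the update removes exactly the second term of (12). The gradient difference $g_{2j+1}-g_{2j}$ is parallel to $\hat g_j$, so the new matrix again has the form (12). As $g_{2j+1}$ is a positive multiple of $\hat g_j$, the next direction is also along $e_j$, and the method moves to $x_{2j+2}$. If $j+1<T$, then (8) shows that its matrix has the form (12) with index $j+1$. This completes the induction.

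Near the origin $F(x)=\frac12\|x\|^2$, so $\min F=0$. At the $2T+1$ points $x_{-1},\dots,x_{2T-1}$, we have $F(x_k)=P(x_k)\approx R^2/2$. Replace $F(x)$ by $F(x/\sqrt{c_{-1}})$, which changes the initial matrix to $I$, and renumber the iterates from zero. The Hessians now lie between $\frac12I$ and $C_1b^2I$, for an absolute constant $C_1$.

Finally, fix $\delta$, choose $p$ so that $C_1b^2=\kappa/2$, and take $R^2=3\Delta/2$. Conditions (4) hold when $\kappa\ge C$ and $\Delta\ge C\kappa^2$. All the prescribed gaps lie in $[\Delta/2,\Delta]$, and $T=\lfloor\delta R/p\rfloor\ge c\sqrt{\kappa\Delta}$. ∎

**Corollary D.7.** *Fix $\beta\in(0,1)$. Let $\kappa$ be sufficiently large, $\Delta\ge\kappa^4$, and $1/\Delta\le\epsilon\le1$. Consider all instances, in any dimension, that satisfy Assumptions 1–3 with*
$$\Delta_0\le\Delta,\qquad\Psi_0\le\kappa,\qquad\sigma\le\sqrt{(1-\beta)\ell\epsilon/\kappa}\,/200.$$
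*The worst-case value of $N_\epsilon$ is $\Theta(\sqrt{\Delta\log\kappa})$ for SA-GD and SA-BFGS. It is $\Theta(\sqrt{\kappa\Delta})$ for A-BFGS and damped Newton. The constants depend only on $\beta$.*

*Proof.* In this range, $\kappa^{3/2}\log\kappa\,\log(\Delta/\epsilon)=O(\sqrt\Delta)$. The upper bounds follow from Theorems B.1, C.1, and D.1. For the lower bounds take $F_k=F$. Use Theorem B.5 with $B_0=L$, so that $\Psi_0=0$, and Theorem D.2, where $\Psi_0\le2\log\kappa\le\kappa$. In the latter example, start damped Newton at the point reached by the first BFGS step. ∎

The instances giving the lower bounds have no sampling error, so larger samples cannot improve these worst-case orders. We have not shown that the trajectory of Theorem D.2 persists under noise, or that the lower-order terms of the upper bounds are sharp.
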